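# Lower Bounds for the Coverage Error of Credible Limits Based on Type-II Hybrid Censored Competing Risks Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koley, Kundu and Ganguly [7] recommended Beta-Gamma priors for exponential competing risks under Type-II hybrid censoring. We ask how far the coverage of the resulting credible limits can be improved by changing the prior. Suppose $n$ items are tested until the later of time $T$ and the $R$-th failure, with $R/n\to\rho\in(0,1)$. Near the parameter values at which $R$ failures are expected by time $T$, we show that the worst-case coverage error is at least of order $n^{-1/2}$ for two classes of priors, which may depend on $n$. For the total failure rate, the class consists of all priors under which this rate is independent of the cause probability. For a cause-specific rate, it consists of priors satisfying a uniform local Lipschitz condition on the log-density and a mild tail condition. With the error measured on the normal quantile scale, we find the exact local minimax constant in both classes, and explicit Beta-Gamma priors attain it. In the Lipschitz class, any two distinct credibility levels already force an error of order $n^{-1/2}$, even for equal-tailed intervals.

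## 1. Introduction

An item on a life test can often fail from one of several causes, and the experimenter wants an interval estimate for the failure rate of each cause. The test is usually stopped before all the items fail. Type-I censoring stops it at a fixed time $T$, and Type-II censoring stops it at the $R$-th failure. Epstein [4] combined the two rules. The Type-II hybrid scheme of Childs et al. [1] stops at the later of the two times.

Koley, Kundu and Ganguly [7] analysed this scheme for two independent exponential causes. They compared several confidence intervals with credible intervals based on the Beta-Gamma prior of Peña and Gupta [10], using coverage probability as a criterion. On the basis of simulations, they recommended a non-informative member of this family.

The theory of probability matching suggests that a better prior should exist. In regular models, one-sided credible limits have coverage error $O(n^{-1/2})$, and a suitable prior reduces it to $O(n^{-1})$; see Welch and Peers [17], Tibshirani [15] and Datta and Mukerjee [2]. Equal-tailed intervals have error $O(n^{-1})$ for any smooth prior. Under Type-II censoring, the prior $d\lambda/\lambda$ gives exact coverage for the total rate $\lambda$. Under a stopping rule, the usual prescription multiplies the prior by the square root of the expected sample size; see Ye [19], Sun [12] and Sun and Berger [13]. Woodroofe [18] and Sweeting [14] give related coverage expansions.

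The aim of this paper is to show that, for wide classes of priors, this gain cannot be achieved uniformly under Type-II hybrid censoring. The expected number of failures is approximately $\max\{R,n(1-e^{-\lambda T})\}$, which has a corner. Near the corner an error of order $n^{-1/2}$ remains. We find its smallest possible size on the normal quantile scale and show that the Beta-Gamma family already contains an optimal prior. For the total rate, the optimal error is exactly half that of the limiting non-informative prior of [7].

The main differences from earlier negative results are the following. Lindley [8] showed that exact agreement between posterior and confidence distributions essentially requires a location model. Fraser [6] exhibited an obstruction of order $n^{-1}$ in smooth one-parameter models. Obstructions of order $n^{-1/2}$ are known for lattice data (Rousseau [11]) and for mixtures, where the matching prior has an improper posterior (Wasserman [16]). Here the obstruction has order $n^{-1/2}$ and is caused by the stopping rule. For the total rate, it applies to marginal priors with no regularity at all. The last step of that proof is a quantitative form of Lindley's factorization argument. Our bounds concern the worst case near the corner, so they do not conflict with pointwise or averaged expansions.

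Section 2 describes the model and the priors. Section 3 gives expansions of the coverage probabilities, and Section 4 gives the lower bounds. Section 5 reports numerical values and Section 6 concludes. All proofs are in the Appendix.

## 2. Notations, Model Description and Priors

### 2.1 Notations

- $Z_1,\dots,Z_n$: the lifetimes, with order statistics $Z_{i:n}$.
- $K$: the number of failures in $[0,T]$.
- $J=\max\{R,K\}$: the number of observed failures.
- $D_j$: the number of observed failures from cause $j$.
- $W$: the total time on test.
- $\mathrm{GA}(a,b)$: the gamma distribution with shape $a$ and rate $b$.
- $G_d$: the distribution function of $\mathrm{GA}(d,1)$.
- $\phi,\Phi$: the standard normal density and distribution function.
- $s,s_1,s_2$: independent standard normal variables.
- $\tilde O(\cdot)$: $O(\cdot)$ up to a fixed power of $\ln n$.

### 2.2 Model Description

The two latent lifetimes of each item are independent exponentials with rates $\lambda_1$ and $\lambda_2$, and $\lambda=\lambda_1+\lambda_2$. The test stops at $\max\{Z_{R:n},T\}$. The likelihood is proportional to $\lambda_1^{D_1}\lambda_2^{D_2}e^{-\lambda W}$.

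Throughout, $T$ is fixed and $R/n\to\rho\in(0,1)$. Put
$$
\lambda^*=-\frac1T\ln\Big(1-\frac Rn\Big),\qquad \tau=-\ln(1-\rho),\qquad \beta=\frac{(1-\rho)\tau}{\rho}.
$$
We have $EK=R$ on the line $\lambda=\lambda^*$, which we call the *switching line*.

Fix $p\in(0,1]$, and let $q=1-p$ and $m=pR$. We write $P_h$ for the law of the data when
$$
\lambda_1=p\lambda^*\Big(1+\frac h{\sqrt m}\Big),\qquad \lambda_2=q\lambda^*.
$$
The value $p=1$ means the model with one cause. In that case everything with index 2 is omitted.

The case $p=1$ also describes the **total rate** in the model with two causes. Indeed, suppose that the prior makes $\lambda$ and $\lambda_1/\lambda$ independent. Then the posterior of $\lambda$ is proportional to $\lambda^Je^{-\lambda W}$ times its marginal prior, and the law of $(J,W)$ depends only on $\lambda$.

Let $U$ be the posterior probability that the first rate is less than its true value. The upper credible limit of level $\Phi(z)$, taken as the largest posterior $\Phi(z)$-quantile, has coverage probability
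$$
C_n(h,z)=P_h\{U\le\Phi(z)\}.
$$
Define
$$
e_n(h,z)=\sqrt m\,\frac{C_n(h,z)-\Phi(z)}{\phi(z)},\qquad \tilde e_n(h,z)=e_n(h,z)-e_n(h,-z).
$$
Thus $e_n/\sqrt m$ is the linearized error on the normal quantile scale. For $z>0$, the equal-tailed interval of level $2\Phi(z)-1$ has coverage error $\phi(z)\tilde e_n(h,z)/\sqrt m$.

For a sequence of functions $f_n$ of $h$, or of $(h,z)$, write
$$
\|f_n\|_*=\lim_{M\to\infty}\ \liminf_{n\to\infty}\ \sup|f_n|,
$$
where each argument in the supremum ranges over $[-M,M]$.

### 2.3 Prior Assumptions

The prior $\pi_n$ may be improper and may depend on $n,R,T$ and $p$. We consider two classes.

**(P1)** Here $p=1$, and $\pi_n$ is any measure on $(0,\infty)$ that gives proper posteriors.

**(P2)** Here $0<p\le1$, and $\pi_n$ has density $e^{\ell_n}/(\lambda_1\lambda_2)$, scaled so that $\ell_n(p\lambda^*,q\lambda^*)=0$. There are a constant $L$ and a neighbourhood $\Omega$ of $(p\tau/T,q\tau/T)$ such that, for all large $n$, the function $\ell_n$ is $L$-Lipschitz on $\Omega$ and
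$$
\int(\lambda_1\lambda_2)^Le^{-L\lambda}\,d\pi_n\le L .
$$

Under (P2), the posterior can be improper only on an event of exponentially small probability. There $U$ may be defined arbitrarily.

The Beta-Gamma prior $\mathrm{BG}(b_0,a_0,a_1,a_2)$ has density proportional to
$$
\lambda^{a_0-a_1-a_2}\lambda_1^{a_1-1}\lambda_2^{a_2-1}e^{-b_0\lambda}.
$$
We allow zero hyperparameters. Under this prior $\lambda\sim\mathrm{GA}(a_0,b_0)$, independently of $\lambda_1/\lambda$. Every fixed Beta-Gamma prior satisfies (P2). So does its product with any fixed power of $EJ$, since $R\le EJ\le n$ and $0\le dEJ/d\lambda\le nT$. In particular, (P2) includes the exact Jeffreys prior of the design and the usual matching candidate $\{EW/(\lambda_1\lambda_2)\}^{1/2}$, where $EW=EJ/\lambda$.

## 3. Coverage Probabilities Near the Switching Line

Define
$$
A=\frac{\lambda_1W-D_1}{\sqrt m},\qquad B=\frac{\lambda_2W-D_2}{\sqrt{qR}},\qquad N=\frac{K-R}{\sqrt R},
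$$
with $B=0$ when $p=1$. Put
$$
\gamma=\beta\sqrt p,\qquad \sigma^2=1-\rho-\gamma^2,\qquad S(x)=\Phi(\gamma x/\sigma).
$$
We have $\sigma^2>0$, because $\beta^2<1-\rho$ is equivalent to $\tau<2\sinh(\tau/2)$.

**Lemma 1.** Let $h_n\to h$. Under $P_{h_n}$, the vector $(A,B,N)$ converges in law to a normal vector. In the limit, $A$ is standard normal, $B$ is an independent standard normal if $p<1$, and the law of $N$ given $A=z$ has mean $\gamma(h-z)$ and variance $\sigma^2$. Moreover, $Ee^{c(|A|+|B|+|N|)}=O(1)$ for each fixed $c$.

*Proof:* See the Appendix.

We write $E_\infty$ for expectation under this limit law. Note that $S(h-z)$ is the limiting probability, given $A=z$, that the test stops at time $T$.

Let $Y=\Phi^{-1}\{G_{D_1}(\lambda_1W)\}$. Then $U=\Phi(Y)$ for the prior with $\ell_n\equiv0$.

**Lemma 2.** Let $(h_n,z_n)\to(h,z)$ and $b\in\mathbb R$. Let $\delta_n:\mathbb R^2\to\mathbb R$ be uniformly Lipschitz and converge pointwise to $\delta$. Then
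$$
\begin{aligned}
&P_{h_n}\Big\{Y\le z_n+\frac{\delta_n(B,N)+b\,1(N\ge0)}{\sqrt m}\Big\}\\
&\quad=\Phi(z_n)+\frac{\phi(z)}{\sqrt m}\Big\{E_\infty[\delta(B,N)\mid A=z]-\frac q2+\Big(b-\frac{p\beta}2\Big)S(h-z)\Big\}+o(m^{-1/2}).
\end{aligned}
$$

*Proof:* See the Appendix.

For a Lipschitz function $g$ on $\mathbb R$, define
$$
H_zg(x)=\frac{\operatorname{Cov}\{1(s>z),\,g(x+s)\}}{\phi(z)}.
$$

**Theorem 1.** Assume (P2). Every subsequence has a further subsequence along which $e_n$ converges, uniformly on compact sets, to
$$
e(h,z)=H_zg(h-z)-\frac q2-\frac{p\beta}2S(h-z) \tag{1}
$$
for some Lipschitz function $g$. Every Lipschitz $g$ occurs for some sequence of priors satisfying (P2), with convergence of the whole sequence.

For a fixed Beta-Gamma prior the whole sequence converges, and $H_zg$ is the constant
$$
a=\begin{cases}a_1+p\,(a_0-a_1-a_2-b_0\tau/T)&\text{for }\lambda_1,\ p<1,\\ a_0-b_0\tau/T&\text{for the total rate.}\end{cases} \tag{2}
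$$

*Proof:* See the Appendix.

**Comment.** The error vanishes as $h\to-\infty$ if $a=q/2$, and as $h\to+\infty$ if $a=(q+p\beta)/2$. These are the values given by the classical matching prior on the two sides of the switching line. The next section shows that they cannot be joined without loss.

## 4. Lower Bounds

### 4.1 One-Sided Limits

**Theorem 2.** Let the priors satisfy (P1) or (P2).

(a) We have
$$
\|e_n\|_*\ge\frac{p\beta}{4}.
$$
Equality holds for the Beta-Gamma priors with any $b_0\ge0$ and
$$
\begin{aligned}
&a_0=\frac\beta4+\frac{b_0\tau}T&&\text{for the total rate},\\
&a_0=\frac12+\frac\beta4+\frac{b_0\tau}T,\quad a_1=a_2=\frac12&&\text{for }\lambda_1,\ p<1.
\end{aligned} \tag{3}
$$

(b) The absolute coverage error satisfies
$$
\big\|\sqrt m\,\{C_n(h,z)-\Phi(z)\}\big\|_*\ \ge\ \frac{p\beta}8\,\max_{x>0}\,\{2S(x)-1\}\{\phi(x)-x\Phi(-x)\}\ >\ 0 .
$$

*Proof:* See the Appendix.

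The second prior in (3) is symmetric in the two causes and does not involve $p$. It is therefore optimal within (P2) for both cause-specific rates, at every interior point of the switching line. It is proper when $b_0>0$.

### 4.2 Fixed Levels and Equal-Tailed Intervals

Theorem 2 lets the range of levels grow. Under (P2), two fixed levels suffice for a bound of the same order. Examples are the two ends of a 95% interval, or the equal-tailed 90% and 95% intervals.

**Theorem 3.** In (a)–(c), assume (P2).

(a) If $z_1\ne z_2$, then $\big\|\max_{i}|e_n(\cdot,z_i)|\big\|_*\ge c$, where $c>0$ depends only on $\rho,p,z_1,z_2$.

(b) If $0<z_1<z_2$, the same statement holds for $\tilde e_n$.

(c) We have $\|\tilde e_n\|_*\ge p\beta/2$, with equality for every fixed Beta-Gamma prior.

(d) For each $z$ and each $\eta>0$, some sequence of priors satisfying (P2) has $\lim_n\sup_{|h|\le M}|e_n(h,z)|\le\eta$ for every $M$.

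*Proof:* See the Appendix.

By (c), no prior in (P2) improves on those of [7] in the worst-case two-sided error $\|\tilde e_n\|_*$. Part (d) shows that (a) needs two levels. It is in the spirit of the level-dependent priors of Müller and Norets [9] and Duanmu et al. [3].

**Comment.** The obstruction disappears if the hyperparameters may depend on the data, a device used in [6, 14, 16]. For $p<1$, use $\mathrm{BG}(0,a_0,\frac12,\frac12)$ with $a_0=\frac12$ when $K<R$ and $a_0=(1+\beta)/2$ when $K\ge R$. Applying the proof of Theorem 1 on each of the two events gives the event of Lemma 2 with $\delta=q/2$ and $b=p\beta/2$. Hence $e_n\to0$ uniformly on compact sets. This procedure uses two priors, so Theorem 2 does not apply to it.

## 5. Numerical Values

The non-informative prior of [7] has all hyperparameters equal to $0.001$. For its limit $\mathrm{BG}(0,0,0,0)$, Theorem 1 gives $\|e_n\|_*=(q+p\beta)/2$. Table 1 compares this with the optimum $p\beta/4$ at the two values of $R/n$ used in [7].

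**Table 1.** Values of $\|e_n\|_*$.

| $\rho$ | $\beta$ | Parameter | $\mathrm{BG}(0,0,0,0)$ | Optimal |
|---|---|---|---|---|
| 0.6 | 0.611 | $\lambda$ | 0.305 | 0.153 |
| 0.6 | 0.611 | $\lambda_1$, $p=1/2$ | 0.403 | 0.076 |
| 0.8 | 0.402 | $\lambda$ | 0.201 | 0.101 |
| 0.8 | 0.402 | $\lambda_1$, $p=1/2$ | 0.351 | 0.050 |

For the total rate with $\rho=0.6$, Theorem 2(b) with $x=0.35$ gives an asymptotic worst-case absolute error of at least $0.015/\sqrt R$. The prior (3) achieves $0.061/\sqrt R$. We do not claim that the constant in Theorem 2(b) is sharp.

## 6. Conclusion

We have studied credible limits near the switching line of a Type-II hybrid censored test. Within the classes (P1) and (P2), a change of prior can reduce the constant in the worst-case coverage error, but not its order $n^{-1/2}$. On the normal quantile scale, the best constant is attained in the Beta-Gamma family.

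For a cause-specific rate we have used a Lipschitz condition, and for arbitrary marginal priors on the total rate we have used prior independence. Completely general joint priors are not covered, and remain a subject for further work.

## Appendix

Below, $c$ and $C$ denote positive constants that do not depend on $n$.

### Proof of Lemma 1

Write $W=W_1+(n-K)T+W_2$, where $W_1$ is the sum of the failure times in $[0,T]$ and $W_2$ is the time on test accumulated after $T$. Given $K$, the variables $W_1,W_2,D_1$ are independent, and:

- $W_1$ is a sum of $K$ independent exponentials of rate $\lambda$ conditioned to lie in $[0,T]$;
- $W_2\sim\mathrm{GA}((R-K)_+,\lambda)$;
- $D_1\sim\mathrm{Bin}(J,\lambda_1/\lambda)$.

Taylor expansion gives $EN\to\gamma h$, and $\operatorname{Var}N\to1-\rho$.

For one item, put $M_j=\lambda_j\min(Z,T)-1(Z\le T,\text{ cause }j)$. The variables $M_1,M_2$ are centred and uncorrelated, with variances tending to $p\rho$ and $q\rho$. Also
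$$
\operatorname{Cov}\{M_1,1(Z\le T)\}=-E\{M_11(Z>T)\}=-\lambda_1Te^{-\lambda T}\to-p\rho\beta .
$$
The period after $T$ contributes to $\lambda_jW-D_j$ a centred term of variance $O(E(R-K)_+)=O(\sqrt n)$, which is negligible. The central limit theorem gives the stated limit, with $\operatorname{Cov}(A,N)=-\gamma$.

For the exponential moments, apply Hoeffding's inequality to $K$, to $\lambda\sum_i\min(Z_i,T)$, whose mean is $EK$, and to $D_1$ given $K$. For the remaining term and large $n$,
$$
E[e^{c\lambda W_2/\sqrt R}\mid K]=(1-c/\sqrt R)^{-(R-K)_+}\le e^{2c|N|}.
$$
Hölder's inequality completes the proof. ∎

By Lemma 1, the event $\mathcal E=\{|A|+|B|+|N|\le\ln m\}$ has probability $1-O(1/m)$.

### Proof of Lemma 2

Put $\omega=(\lambda_1W-m)/\sqrt m$. We have
$$
\lambda W=R+\sqrt R\,(N_++\sqrt p\,A+\sqrt q\,B),\qquad \frac{\lambda_1}\lambda=p\Big\{1+\frac{qh_n}{\sqrt m}+O(1/m)\Big\}.
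$$
Thus $\omega$ has bounded exponential moments, and
$$
\omega=qh+\sqrt p\,N_++pA+\sqrt{pq}\,B+o_P(1).
$$
The function $\mu(z)=E_\infty[\omega\mid A=z]$ therefore satisfies
$$
\mu'(z)=p-p\beta S(h-z). \tag{4}
$$

Let $\mathcal F$ be the σ-field generated by $(K,W_2,D_1)$, and put $\Xi=\lambda_1\{W_1-E(W_1\mid K)\}/\sqrt m$. Both $A-\Xi$ and $\omega-\Xi$ are $\mathcal F$-measurable. Given $\mathcal F$, the characteristic function of $\Xi$ is $\chi(t/\sqrt m)^K$, where $\chi$ belongs to a centred truncated exponential law. The parameters of this law converge, so uniformly in $n$,
$$
|\chi(y)|\le e^{-c\min(y^2,1)},\qquad|\chi(y)|\le C/|y|,\qquad|\chi'(y)|\le C|y|. \tag{5}
$$

*Step 1: an expansion for $A$.* The likelihood ratio identity gives $E[u^{D_1}e^{(1-u)\lambda_1W}]=1$ for $u>0$. By analyticity it holds for $\operatorname{Re}u>0$. Take $u=e^{-it/\sqrt m}$ with $|t|\le\ln m$, and put
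$$
\kappa=1-u-\frac{it}{\sqrt m}=\frac{t^2}{2m}-\frac{it^3}{6m^{3/2}}+O(t^4/m^2).
$$
The identity becomes $E[e^{itA}e^{\sqrt m\kappa\omega}]=e^{-m\kappa}$. Expanding both sides gives
$$
Ee^{itA}=e^{-t^2/2}\Big(1+\frac{it^3}{6\sqrt m}\Big)-\frac{t^2}{2\sqrt m}E[\omega e^{itA}]+t^2\,\tilde O(1/m).
$$

For each $t$, we have $E[\omega e^{itA}]\to\int\mu(y)\phi(y)e^{ity}dy$. Conditioning on $\mathcal F$ and using (5) with $P(K<R/2)\le e^{-cn}$ gives
$$
|E[\omega e^{itA}]|\le C(1+|t|)e^{-ct^2}\quad\text{for }|t|\le\ln m,
$$
and $|Ee^{itA}|\le Ce^{-c\ln^2m}$ for $|t|\ge\ln m$. Esseen's smoothing inequality [5, Section XVI.3] on $[-m,m]$ and dominated convergence now yield, uniformly in $y$,
$$
P(A\le y)=\Phi(y)+\frac{\phi(y)}{\sqrt m}\Big\{\frac{y^2-1}6+\frac{\mu'(y)-y\mu(y)}2\Big\}+o(m^{-1/2}). \tag{6}
$$

*Step 2: random shifts.* Let $\xi_n$ be $\mathcal F$-measurable and uniformly integrable, and suppose that $(A,\Xi,\xi_n)$ converges in law, with limit $\xi$ in the last coordinate. By (5) and Fourier inversion, on $\{|N|\le\ln m\}$ the conditional density of $\Xi$ converges uniformly to a fixed nondegenerate normal density $f$. In the limit, $\Xi$ is therefore independent of $(A-\Xi,\xi)$. Conditioning on $\mathcal F$ gives
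$$
\sqrt m\,\big[P(A\le z_n+\xi_n/\sqrt m)-P(A\le z_n)\big]\to E_\infty[\xi f(z-A+\Xi)]=\phi(z)E_\infty[\xi\mid A=z]. \tag{7}
$$

*Step 3: passage to $Y$.* The Cornish–Fisher expansion of gamma quantiles is
$$
G_d^{-1}(\Phi(y))=d+y\sqrt d+\frac{y^2-1}3+O(d^{-1/2}),
$$
uniformly for bounded $y$. Put $\zeta=(D_1-m)/\sqrt m=\omega-A$. On $\mathcal E$, the event in the lemma becomes
$$
A\le z_n+\frac1{\sqrt m}\Big\{\delta_n(B,N)+b1(N\ge0)+\frac{z_n\zeta}2+\frac{z_n^2-1}3\Big\}+\tilde O(1/m).
$$

In the braces, only $B$ fails to be $\mathcal F$-measurable. If $p<1$, replace it by
$$
B'=B-(\lambda_2/\lambda_1)\sqrt{p/q}\,(A-z_n),
$$
in which $W$ cancels. The replacement matters only when $A-z_n=\tilde O(m^{-1/2})$, and it then changes the threshold by $\tilde O(1/m)$.

We can therefore sandwich the event between two events of the form in (7), taking $\xi_n$ to be the modified braces plus or minus $m^{-1/4}$. Joint convergence holds as in Lemma 1, since $\Xi$ is also a sum of independent contributions of the items. We have $B'=B$ at $A=z_n$, and $E_\infty[\zeta\mid A=z]=\mu(z)-z$.

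Adding (6) and (7), the terms not involving $\delta$ or $b$ sum to
$$
\frac{z^2-1}6+\frac{\mu'-z\mu}2+\frac{z(\mu-z)}2+\frac{z^2-1}3=\frac{\mu'(z)-1}2 .
$$
Substituting (4) proves the lemma. ∎

### Proof of Theorem 1

We treat $p<1$; for $p=1$, omit the second coordinate. Put
$$
g_n(t_1,t_2)=\sqrt m\;\ell_n\big(p\lambda^*(1+t_1/\sqrt m),\ q\lambda^*(1+t_2/\sqrt{qR})\big)
$$
on a ball of radius $c\sqrt m$. These functions are uniformly Lipschitz and vanish at the origin. Extend them to $\mathbb R^2$ with the same Lipschitz constant. By the Arzelà–Ascoli theorem, we may pass to a subsequence along which $g_n\to g_\infty$.

Let $(h_n,z_n)\to(h,z)$, and work on $\mathcal E$. Let $\Pi_0$ be the posterior for $\ell_n\equiv0$, under which the rates are independent $\mathrm{GA}(D_j,W)$ variables. Write a generic parameter as
$$
(\lambda_1',\lambda_2')=\big(\lambda_1(1+t_1/\sqrt m),\ \lambda_2(1+t_2/\sqrt{qR})\big).
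$$
On the square $|t_1|,|t_2|\le\ln^2m$, Taylor expansion shows that the $\Pi_0$-density of $(t_1,t_2)$ is
$$
\phi(t_1+A)\,\phi(t_2+B)\,\{1+\tilde O(m^{-1/2})\}.
$$
By log-concavity, the mass outside the square is smaller than every power of $1/m$.

The same is true of $\int e^{\ell_n}d\Pi_0$ outside the square. Indeed, we may take $\Omega$ bounded, and then $\ell_n$ is bounded on $\Omega$. Outside $\Omega$, the product of the two gamma densities is at most $e^{-cm}(\lambda_1'\lambda_2')^{L-1}e^{-L(\lambda_1'+\lambda_2')}$, so the integral condition in (P2) applies.

Expanding $e^{\ell_n}$ on the square in
$$
U=\frac{\int1(t_1<0)e^{\ell_n}d\Pi_0}{\int e^{\ell_n}d\Pi_0},
$$
we obtain
$$
U=\Phi(Y)-\frac1{\sqrt m}\operatorname{Cov}\{1(s_1>A),\,g_n(h_n-A+s_1,\,s_2-B)\}+\tilde O(1/m),
$$
where the covariance is over $s_1,s_2$.

The correction affects the event $U\le\Phi(z_n)$ only if $Y=z_n+\tilde O(m^{-1/2})$. In that case $A=z_n+\tilde O(m^{-1/2})$ as well. The event is therefore
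$$
Y\le z_n+\delta_n(B)/\sqrt m+\tilde O(1/m),
$$
where
$$
\delta_n(y)=\frac{\operatorname{Cov}\{1(s_1>z_n),\,g_n(h_n-z_n+s_1,\,s_2-y)\}}{\phi(z_n)}.
$$
Apply Lemma 2 to $\delta_n\pm m^{-1/4}$. Since $A$ and $B$ are independent in the limit, we get (1) with $g(t)=Eg_\infty(t,\sqrt2\,s)$. The sequence $(h_n,z_n)$ was arbitrary, so the convergence is uniform on compact sets.

Given a Lipschitz $g$, we may assume $g(0)=0$, since $H_z$ annihilates constants. Then $\ell_n=m^{-1/2}g\big(\sqrt m\{\lambda_1/(p\lambda^*)-1\}\big)$ satisfies (P2) and produces $g$.

For a Beta-Gamma prior, $g(t)=at$, where $a$ is the limit of $\lambda_1\,\partial\ell_n/\partial\lambda_1$ at $(p\lambda^*,q\lambda^*)$. This is the value (2). Finally $H_zg=a$, because $\operatorname{Cov}\{1(s>z),s\}=\phi(z)$. ∎

### Proof of Theorem 2

Let $w(z)=1$ for part (a) and $w(z)=1/\phi(z)$ for part (b). Put $c_*=\|e_n/w\|_*$, which we may assume is finite. By a diagonal argument, we pass to a subsequence along which
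$$
|e_n(h,z)|\le\{c_*+o(1)\}\,w(z)\quad\text{uniformly on compact sets.} \tag{8}
$$

For a smooth compactly supported function $u$, write $\mathcal D_xu(h)=u'(h)+(h-x)u(h)$. Then
$$
\frac{\partial}{\partial h}\,\frac{u(h)}{\phi(h-x)}=\frac{\mathcal D_xu(h)}{\phi(h-x)} .
$$
If $\int u=0$, then $\int\mathcal D_xu=\int hu(h)\,dh$ for every $x$. We shall show that, for such $u$ and all $x>0$,
$$
\frac{p\beta}2\{2S(x)-1\}\,\Big|\int hu(h)\,dh\Big|\ \le\ c_*\sum_{y=\pm x}\int|\mathcal D_yu(h)|\,w(h-y)\,dh. \tag{9}
$$

**Proof of (9) under (P2).** Take a limit $e$ as in (1). Integration by parts gives
$$
\int\mathcal D_xu(h)\,H_{h-x}g(x)\,dh=\int u(h)\{g(h)-Eg(x+s)\}\,dh=\int ug .
$$
Hence
$$
\int\mathcal D_xu(h)\,e(h,h-x)\,dh=\int ug-\Big\{\frac q2+\frac{p\beta}2S(x)\Big\}\int hu(h)\,dh .
$$
Subtracting the same identity at $-x$ eliminates the prior. Then (8) gives (9).

**Proof of (9) under (P1).** Here $m=R$. Write a generic rate as $\lambda^*(1+t/\sqrt R)$, and regard $\pi_n$ as a measure in $t$. Put
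$$
\Theta=\frac JR-1=\frac{N_+}{\sqrt R},\qquad X=\sqrt R\Big(1-\frac{\lambda^*W}J\Big)=h-A+o_P(1),
$$
and let $Q_n(t)=\sqrt R\,t-R\ln(1+t/\sqrt R)$. This function is nonnegative and converges to $t^2/2$ locally uniformly. The posterior is $\nu_{\Theta,X}$, where
$$
\nu_{\theta,x}(dt)\ \propto\ e^{(1+\theta)\{xt-Q_n(t)\}}\pi_n(dt)\ \propto\ e^{(1+\theta)xt-\theta Q_n(t)}\,\nu_{0,0}(dt). \tag{10}
$$
It is stochastically increasing in $x$. Let $\nu^0_{\theta,x}$ be the corresponding posterior for the prior $d\lambda/\lambda$.

*Step 1: the coverage bound forces asymptotic normality.* By (8), $U$ converges in law to the uniform distribution under every $P_h$.

We first show that, for each $x$, the measures $\nu_{0,x}$ are tight in $n$. Suppose that $\nu_{0,x}[L_n,\infty)\ge c$ along a subsequence, with $L_n\to\infty$. Then $\nu_{0,x+1}(-\infty,0)\le c^{-1}e^{-L_n}$. Under $P_0$, it follows that $U\to0$ uniformly on $\{N<0,\ X\ge x+1\}$. This event has positive limiting probability, because $\sigma>0$. That contradicts the uniform limit of $U$. Escape of mass to $-\infty$ is excluded in the same way.

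If $\nu_{0,x}[-M,M]\ge\frac12$, then $\int e^{xt}d\nu_{0,0}\le2e^{|x|M}$. Tightness therefore gives
$$
\int e^{c|t|}\,\nu_{0,0}(dt)=O(1)\quad\text{for every }c. \tag{11}
$$

Let $\nu$ be a weak limit point of $\nu_{0,0}$, and let $\nu^x(dt)\propto e^{xt}\nu(dt)$. Suppose $h$ is not an atom of $\nu$. By (10) and (11), the limit law of $U$ under $P_h$ is that of $\nu^{h+s}(-\infty,h)$, so this variable is uniform. The function $x\mapsto\nu^x(-\infty,h)$ is nonincreasing, and hence it must equal $\Phi(h-x)$. Taking $x=0$ identifies $\nu$. Thus $\nu_{0,0}$ converges weakly to the standard normal law.

*Step 2: the coverage bound controls the posterior to order $R^{-1/2}$.* Fix $x$. All estimates in this step are uniform for bounded $h$. Put
$$
\Psi_n(x',\theta)=\Phi^{-1}\{\nu_{\theta,x'}(-\infty,h)\},
$$
and define $\Psi_n^0$ in the same way from $\nu^0$. Then $\Phi^{-1}(U)=\Psi_n(X,\Theta)$ and $Y=\Psi^0_n(X,\Theta)$. For large $n$, both functions are strictly decreasing in $x'$.

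Consider the rectangle $|x'-x|\le1$, $0\le\theta\le1$. By (10) and (11), restricting the prior to $|t|\le\sqrt R/2$ changes $\Psi_n$ on this rectangle by $O(e^{-\sqrt R})$. On the restricted range, $0\le Q_n(t)\le t^2$.

For the restricted prior, the derivatives of $\nu_{\theta,x'}(-\infty,h)$ in $x'$ and $\theta$ are the posterior covariances of $1(t<h)$ with $(1+\theta)t$ and with $x't-Q_n(t)$. Step 1 gives weak convergence and uniform integrability, so these covariances converge uniformly. Hence the restricted version of $\Psi_n$ converges in $C^1$ on the rectangle to $(h-x')\sqrt{1+\theta}$. The same holds for $\Psi_n^0$.

Put $z_n=\Psi_n(x,0)$ and $y_n=\Psi_n^0(x,0)$. Both tend to $h-x$. For $0\le\theta\le R^{-1/2}\ln R$, the mean value theorem shows that the solution of $\Psi_n(x',\theta)=z_n$ is
$$
x'=x+\theta\Big\{\frac{h-x}2+o(1)\Big\}+O(e^{-\sqrt R}).
$$
At this point $\Psi_n^0(x',\theta)=y_n+o(1)\theta+O(e^{-\sqrt R})$. By monotonicity, on $\mathcal E$ the event $U\le\Phi(z_n)$ lies between the two events
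$$
Y\le y_n\pm\eta_n(1+N_+)/\sqrt R,
$$
for some constants $\eta_n\to0$. Lemma 2 gives
$$
C_n(h,z_n)=\Phi(y_n)-\frac{\beta}{2\sqrt R}\,\phi(h-x)S(x)+o(R^{-1/2}).
$$
By the definition of $e_n$, this says that
$$
\Delta_n(h,x):=\sqrt R\,(\nu^0_{0,x}-\nu_{0,x})(-\infty,h)=\phi(h-x)\Big\{\frac\beta2S(x)+e_n(h,z_n)\Big\}+o(1). \tag{12}
$$

*Step 3: eliminating the prior.* Let $f_n(\cdot,x)$ be the density of $\nu^0_{0,x}$. It is a rescaled gamma density, and it converges to $\phi(\cdot-x)$ in $C^1$ on compact sets. For smooth compactly supported $u$, formula (10) gives the exact factorization
$$
\Lambda_n(u,x):=\int\frac{u(h)}{f_n(h,x)}\,\nu_{0,x}(dh)=c_n(x)\int u(h)\Big(1+\frac h{\sqrt R}\Big)\pi_n(dh),
$$
where $c_n(x)>0$ does not depend on $u$. On the other hand, integration by parts and (12) give
$$
\sqrt R\Big\{\Lambda_n(u,x)-\int u\Big\}=\int\frac{\partial}{\partial h}\Big\{\frac{u(h)}{f_n(h,x)}\Big\}\Delta_n(h,x)\,dh=\frac\beta2S(x)\int\mathcal D_xu+r_n(u,x). \tag{13}
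$$
By (8), the remainder satisfies
$$
\limsup_n|r_n(u,x)|\le c_*\int|\mathcal D_xu(h)|\,w(h-x)\,dh .
$$

First take $\int u=1$. Then $\Lambda_n(u,\pm x)\to1$, so $c_n(x)/c_n(-x)\to1$.

Next take $\int u=0$. The two sequences $\sqrt R\,\Lambda_n(u,\pm x)$ are bounded, and one is $c_n(x)/c_n(-x)$ times the other. Their difference therefore tends to zero. Subtracting (13) at $-x$ from (13) at $x$ proves (9).

**Part (a).** Take $u(h)=\phi(h-x)-\phi(h+x)$. This function is odd, and (9) extends to it by using even cutoff functions. We have
$$
\int hu(h)\,dh=2x,\qquad \mathcal D_{\pm x}u(h)=2x\,\phi(h\pm x).
$$
Thus (9) gives $c_*\ge p\beta\{2S(x)-1\}/4$. Letting $x\to\infty$ proves the bound.

For the priors (3), formula (2) gives $a=q/2+p\beta/4$. Hence $e(h,z)=p\beta\{1-2S(h-z)\}/4$, and equality holds.

**Part (b).** Take $u(h)=k(h)\phi(|h|+x)$, where $k$ is smooth, odd, compactly supported and zero near the origin. On $(0,\infty)$, let $k$ increase to 1, equal 1 on $[\eta,1/\eta]$, and then decrease to 0.

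Each integral on the right of (9) is the total variation of $u(h)/\phi(h\mp x)$. This function equals $k(h)$ on one half-line and $k(h)e^{-2x|h|}$ on the other. Its variation on each half-line is at most 2, so the right side of (9) is at most $8c_*$. As $\eta\to0$,
$$
\int hu(h)\,dh\to2\{\phi(x)-x\Phi(-x)\}.
$$
This proves (b). ∎

### Proof of Theorem 3

By a diagonal argument and Theorem 1, it suffices to prove the lower bounds for the functions (1), with $h$ ranging over $\mathbb R$. Write
$$
H_zg(x)=\int k_z(t)g(x+t)\,dt,\qquad k_z(t)=\frac{\phi(t)\{1(t>z)-\Phi(-z)\}}{\phi(z)}.
$$
These operators commute with each other and with translations. They annihilate constants and are bounded in the supremum norm.

We use one further fact. If $k$ is integrable and $\int k(t)S(x+t)\,dt=0$ for all $x$, then $k=0$ almost everywhere. This holds because the Fourier transform of $S'$ has no zeros.

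**(a)** Put $e^{(i)}(x)=e(x+z_i,z_i)$. By (1),
$$
H_{z_2}e^{(1)}-H_{z_1}e^{(2)}=\frac{p\beta}2\,(H_{z_1}-H_{z_2})S .
$$
The right side does not involve $g$. It is not identically zero, since $k_{z_1}-k_{z_2}$ has a jump at $z_1$. The supremum of the left side in absolute value is at most $(\|k_{z_1}\|_1+\|k_{z_2}\|_1)\max_i\|e^{(i)}\|_\infty$. This proves (a).

**(b)** Put $\tilde e(h,z)=e(h,z)-e(h,-z)$. Then
$$
\tilde e(h,z)=\int v_z(t)g(h+t)\,dt+\frac{p\beta}2\{S(h+z)-S(h-z)\}, \tag{14}
$$
where
$$
v_z(t)=\frac{\phi(|t|+z)-\Phi(-z)\{\phi(t+z)+\phi(t-z)\}}{\phi(z)}.
$$
For $z>0$, this kernel is smooth except for a corner at 0.

Eliminate $g$ between the levels $z_1$ and $z_2$ as in (a). What remains is $p\beta/2$ times the integral of $S(h+t)$ against the kernel
$$
v_{z_2}(t-z_1)-v_{z_2}(t+z_1)-v_{z_1}(t-z_2)+v_{z_1}(t+z_2).
$$
This kernel has corners at four distinct points, so it is not zero. The conclusion follows as in (a).

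**(c)** For $z>0$,
$$
H_zg(x)=\frac{\Phi(-z)}{\phi(z)}\big\{E[g(x+s)\mid s>z]-Eg(x+s)\big\},
$$
and there is a symmetric formula for $z<0$. The Mills ratio is $1/z+O(z^{-3})$, and $g$ is Lipschitz. Hence, as $|z|\to\infty$,
$$
H_zg(h-z)=\frac{g(h)-g(h-z)}z+O(1/|z|)
$$
uniformly in $h$. Taking $h=z-\sqrt z$ gives, as $z\to\infty$,
$$
\tilde e(z-\sqrt z,z)=2\Big\{\frac{g(z)}z-\frac{g(2z)}{2z}\Big\}+\frac{p\beta}2+o(1).
$$
Along $z=2^j$, the terms in braces telescope and have bounded partial sums. Their upper limit is therefore nonnegative, and $\sup\tilde e\ge p\beta/2$.

For a Beta-Gamma prior, the first term of (14) vanishes. This gives equality.

**(d)** Integration by parts gives $H_zg(x)=\int b_z(t)g'(x+t)\,dt$, where $b_z(t)=\int_t^\infty k_z$ is a probability density. Evaluating $H_z$ on exponentials gives its Fourier transform:
$$
\hat b_z(y)=\int_0^1e^{iyzr}v(r)\,dr,\qquad v(r)=e^{-y^2(1-r^2)/2}.
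$$
This has no real zero. The claim is clear if $yz=0$. Otherwise, integration by parts gives
$$
|yz\,\hat b_z(y)|\ge v(1)-\Big|v(0)+\int_0^1e^{iyzr}v'(r)\,dr\Big|>0,
$$
since $v$ is positive and strictly increasing.

Put $\psi(y)=e^{-\sigma^2y^2/(2\gamma^2)}$. Then
$$
S(x)=\frac12+\frac1\pi\int_0^\infty\sin(xy)\,\psi(y)\,\frac{dy}y .
$$
Choose $y_0$ so that truncating this integral at $y_0$ changes $S$ by at most $2\eta/(p\beta)$, uniformly in $x$. Define $g$ by $g(0)=0$ and
$$
g'(x)=\frac q2+\frac{p\beta}2\Big\{\frac12+\frac1\pi\int_0^{y_0}\operatorname{Im}\Big[\frac{e^{ixy}}{\hat b_z(y)}\Big]\psi(y)\,\frac{dy}y\Big\}.
$$
This derivative is bounded, because $\psi(y)/\hat b_z(y)=1+O(y)$ on $[0,y_0]$ and the sine integral is bounded. By construction,
$$
\Big|H_zg-\frac q2-\frac{p\beta}2S\Big|\le\eta .
$$
Theorem 1 supplies a sequence of priors with this $g$. ∎

## References

[1] Childs, A., Chandrasekar, B., Balakrishnan, N. and Kundu, D. (2003). Exact likelihood inference based on Type-I and Type-II hybrid censored samples from the exponential distribution. *Ann. Inst. Statist. Math.* 55, 319–330.

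[2] Datta, G. S. and Mukerjee, R. (2004). *Probability Matching Priors: Higher Order Asymptotics*. Springer.

[3] Duanmu, H., Roy, D. M. and Smith, A. (2020). Existence of matching priors on compact spaces. arXiv:2011.03655.

[4] Epstein, B. (1954). Truncated life tests in the exponential case. *Ann. Math. Statist.* 25, 555–564.

[5] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

[6] Fraser, D. A. S. (2011). Is Bayes posterior just quick and dirty confidence? *Statist. Sci.* 26, 299–316.

[7] Koley, A., Kundu, D. and Ganguly, A. (2017). Analysis of Type-II hybrid censored competing risks data. arXiv:1707.04703.

[8] Lindley, D. V. (1958). Fiducial distributions and Bayes' theorem. *J. Roy. Statist. Soc. B* 20, 102–107.

[9] Müller, U. K. and Norets, A. (2016). Coverage inducing priors in nonstandard inference problems. *J. Amer. Statist. Assoc.* 111, 1233–1241.

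[10] Peña, E. A. and Gupta, A. K. (1990). Bayes estimation for the Marshall–Olkin exponential distribution. *J. Roy. Statist. Soc. B* 52, 379–389.

[11] Rousseau, J. (2000). Coverage properties of one-sided intervals in the discrete case and application to matching priors. *Ann. Inst. Statist. Math.* 52, 28–42.

[12] Sun, D. (1994). Integrable expansions for posterior distributions for a two-parameter exponential family. *Ann. Statist.* 22, 1808–1830.

[13] Sun, D. and Berger, J. O. (2008). Objective Bayesian analysis under sequential experimentation. *IMS Collections* 3, 19–32.

[14] Sweeting, T. J. (2001). Coverage probability bias, objective Bayes and the likelihood principle. *Biometrika* 88, 657–675.

[15] Tibshirani, R. (1989). Noninformative priors for one parameter of many. *Biometrika* 76, 604–608.

[16] Wasserman, L. (2000). Asymptotic inference for mixture models by using data-dependent priors. *J. Roy. Statist. Soc. B* 62, 159–180.

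[17] Welch, B. L. and Peers, H. W. (1963). On formulae for confidence points based on integrals of weighted likelihoods. *J. Roy. Statist. Soc. B* 25, 318–329.

[18] Woodroofe, M. (1986). Very weak expansions for sequential confidence levels. *Ann. Statist.* 14, 1049–1067.

[19] Ye, K. (1993). Reference priors when the stopping rule depends on the parameter of interest. *J. Amer. Statist. Assoc.* 88, 360–363.
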